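# Two Moves per State in Resource-Aware Büchi Word Automata and Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that, in finite resource-aware Büchi automata and games over words with no cap on resources, optimal strategies need only two moves and one threshold per state. This is the main theorem of Cîrstea (GandALF 2019), with a necessary correction. Her rule for selecting the two moves fails for some winning strategies. We prove it correct for those that her algorithm computes on word automata, and we give a rule that works for all of them, in games too. For automata the result persists under a sufficiently large cap. For arbitrary caps, and for trees, no fixed number of moves suffices.

## 1 Introduction

This paper concerns Büchi automata and games in which transitions consume resources and states supply them. An *optimal* strategy visits accepting states infinitely often, never exhausts its resources, and starts with as little as possible. The minimum starting amount in a state is given by a nested fixpoint, called the *extent*.

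Cîrstea [7] describes optimal strategies by finite tables called *skeletons*, which prescribe moves at several resource levels of each state. Her main theorem [7, Theorem 4.16; Theorem 6.5 for games] says that a winning skeleton can be cut down to two moves per state. A *base move* gathers resources, and an *acceptor move* heads for an accepting state once a threshold is met. The proof is only outlined there. It deletes the other moves one at a time, in a particular order, and re-establishes the winning property after each deletion.

Our proof follows a single number, the surplus of the memory over the extent. Base moves never decrease it. If no threshold is met, the surplus is bounded and hence eventually constant. From then on the run follows the original skeleton, which is winning.

The theorem cannot be proved exactly as printed, because it is false in two respects.

- It takes the acceptor move from the highest level of an *arbitrary* winning skeleton. This fails on a three-state automaton (Example 4.9). We keep all winning skeletons and the same conclusion, and change how acceptor moves and thresholds are selected.
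- It is set in a semiring with an arbitrary bound $B$. If sums are truncated at $B$, an optimal run may need $B+1$ moves in one state (Proposition 4.11). We use ordinary addition, as [7] does for games, and then recover the result for automata when $B$ is large.

Theorem 4.16 of [7] is stated for words. The extension to trees sketched after it also fails, whatever the selection rule (Proposition 4.11).

Several of our ingredients come from work on energy objectives. Playing in each state as one would with the least sufficient energy is the standard route to memoryless strategies in energy games [4, 5]. Amram et al. [1] characterise minimum credits for $\omega$-regular objectives by nested fixpoints. Blahoudek et al. [3] select moves by intervals of resource levels in consumption MDPs. Dziadek et al. [8] study Büchi energy problems with a cap, and show that the cap complicates the witnessing runs.

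The closest complete proof we know is that of Chatterjee and Doyen [6], from whom the idea of alternating a *good-for-energy* strategy with an *attractor* strategy comes. Their Lemma 2 observes that optimal play preserves a surplus. Their Lemma 4 obtains a memoryless good-for-energy strategy from the memoryless determinacy of a cycle-forming game [2], and their Lemma 5 combines it with attractors, reasoning about the cycles of a play. They treat all parity conditions, which we do not. For the Büchi condition, our argument needs no determinacy theorem, no cycle decomposition and no induction on deleted moves. The only external result we use is the Knaster–Tarski theorem.

Sections 2 and 3 fix notation and define automata and their extents. The contributions are:

1. a proof of the two-move theorem for word automata with ordinary addition, covering every winning skeleton under the corrected rule, and the skeleton computed in [7] under the original rule (Sections 4.1 and 4.2);
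2. its extension to large bounds, and examples showing that the departures from [7] are forced (Section 4.3);
3. the theorem for games over words under the corrected rule, by the same argument (Sections 5 and 6).

Section 7 concludes.

## 2 Preliminaries

**Resources.** We give $\mathbb N^\infty=\mathbb N\cup\{\infty\}$ its numerical order, compare functions pointwise, and put $\min\emptyset=\infty$. This order reverses the semiring order of [7], so least and greatest fixpoints exchange names. We write $n\ominus m=\max(n-m,0)$ for finite $n$, and $\infty\ominus m=\infty$. Addition is ordinary addition unless stated otherwise.

**Fixpoints.** By the Knaster–Tarski theorem [9], a monotone map $f$ on a complete lattice has a least fixpoint, which lies below every $x$ with $f(x)\le x$. The dual holds for the greatest fixpoint, and so both fixpoints are monotone in $f$. For finite $X$, decreasing sequences in $(\mathbb N^\infty)^X$ are eventually constant. On this lattice, iterating $f$ from $\infty$ therefore reaches the greatest fixpoint in finitely many rounds.

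## 3 Büchi Word Automata with Offsetting

We spell out the coalgebraic definitions of [7] in the case of words.

**Definition 3.1.** An *automaton* consists of a finite set of states $Q=Q_1\sqcup Q_2$, an *offset* map $r:Q\to\mathbb N^\infty$, and finitely many transitions $q\xrightarrow{w}q'$ with weights $w\in\mathbb N$. The states in $Q_2$ are *accepting*.

Letters play no role, so we omit them and allow parallel transitions. A terminating transition is represented by a transition to a fresh accepting state with offset $0$ and a loop of weight $0$. This changes none of the quantities below.

**Definition 3.2 (Value).** A *run* is an infinite path $z=q_0\xrightarrow{w_0}q_1\xrightarrow{w_1}\cdots$. It is *accepting* if it visits $Q_2$ infinitely often. Its *value* $\mathsf{val}(z)$ is the entry $v_0$ of the least solution in $\mathbb N^\infty$ of
$$v_i=(w_i+v_{i+1})\ominus r(q_i)\qquad(i\ge0).\tag{1}$$

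Thus $v_i$ is the value of the suffix starting at position $i$.

**Definition 3.3 (Extent).** For $u:Q\to\mathbb N^\infty$, put
$$\Phi(u)(q)=\min_{q\xrightarrow{w}q'}\ (w+u(q'))\ominus r(q).$$
For $v:Q_2\to\mathbb N^\infty$, let $\widehat v$ be the greatest $u$ such that $u=v$ on $Q_2$ and $u=\Phi(u)$ on $Q_1$. The *extent* is $\mathsf{ext}=\widehat{v^*}$, where $v^*$ is the least fixpoint of the monotone map $v\mapsto\Phi(\widehat v)|_{Q_2}$.

In particular $\Phi(\mathsf{ext})=\mathsf{ext}$. A state is *live* if its extent is finite. A run from $q$ is *optimal* if it is accepting and its value is $\mathsf{ext}(q)$.

*Example 3.4* ([7, Example 3.7]). Take states $x,y,y_1,y_2$ with offsets $0,0,2,4$, of which only $x$ is accepting, and transitions
$$x\xrightarrow{0}y,\quad y\xrightarrow{5}x,\quad y\xrightarrow{1}y_1\xrightarrow{0}y,\quad y\xrightarrow{2}y_2\xrightarrow{0}y.$$
The extents are $1,1,0,0$.

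The following bound is stated without proof in [7].

**Proposition 3.5.** *Every accepting run $z$ from $q$ satisfies $\mathsf{ext}(q)\le\mathsf{val}(z)$.*

*Proof.* Let $c(q)$ be the least value of an accepting run from $q$. Removing the first transition of such a run shows, by (1), that $\Phi(c)\le c$. Put $v=c|_{Q_2}$.

On any accepting run, $\widehat v(q_i)\le v_i$ holds whenever $q_i\in Q_2$. If $q_i\in Q_1$ and the inequality holds at $i+1$, then it holds at $i$, because
$$\widehat v(q_i)=\Phi(\widehat v)(q_i)\le(w_i+v_{i+1})\ominus r(q_i)=v_i.$$
It therefore holds at position $0$, and so $\widehat v\le c$. Now $\Phi(\widehat v)\le\Phi(c)\le c$, which gives $v^*\le v$ by Knaster–Tarski. Hence $\mathsf{ext}\le\widehat v\le c$. ∎

## 4 Optimal Strategies in Automata

### 4.1 Skeleton Strategies

A *configuration* is a pair $(q,n)\in Q\times\mathbb N$. A transition $q\xrightarrow{w}q'$ gives a *step* $(q,n)\to(q',n')$ whenever $n+r(q)\ge w+n'$, or equivalently $(w+n')\ominus r(q)\le n$. Adding the same natural number to $n$ and $n'$ preserves this condition. Knaster–Tarski, applied to (1), also gives:
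$$\text{the run underlying an infinite sequence of steps from }(q,n)\text{ has value at most }n.\tag{2}$$

**Definition 4.1 (Skeleton).** A *skeleton* $\sigma$ consists of

- a finite set $D$ of configurations $(q,n)$ with $n\ge\mathsf{ext}(q)$, containing $(q,\mathsf{ext}(q))$ for every live $q$;
- for each configuration in $D$, one step from it into $D$, called a *$\sigma$-step*.

The *levels* of $q$ are the $n$ with $(q,n)\in D$. The skeleton is *winning* if every infinite path of $\sigma$-steps from a configuration $(q,\mathsf{ext}(q))$ visits $Q_2$ infinitely often.

In [7] a skeleton must also have *no redundancy*: a path may not return to a non-accepting state at a lower level without passing through $Q_2$. We do not need this assumption.

The algorithm of [7] produces the following skeleton.

**Definition 4.2 (Computed skeleton).** Define $e_k:Q\to\mathbb N^\infty$ by $e_k=\mathsf{ext}$ on $Q_2$, and by $e_0=\infty$ and $e_{k+1}=\Phi(e_k)$ on $Q_1$. This sequence decreases to $\mathsf{ext}$ in finitely many rounds. Let $D$ consist of the pairs $(q,e_k(q))$ with $e_k(q)$ finite. The step from $(q,n)\in D$ is chosen as follows.

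- If $q\in Q_2$, take a transition to some $q'$ that attains the minimum in $\Phi(\mathsf{ext})(q)$, and step to $(q',\mathsf{ext}(q'))$.
- If $q\in Q_1$, call the least $k$ with $e_k(q)=n$ the *stage* of $(q,n)$. Take a transition to some $q'$ that attains the minimum in $\Phi(e_{k-1})(q)$, and step to $(q',e_{k-1}(q'))$.

**Proposition 4.3.** *The computed skeleton is winning.*

*Proof.* The stage strictly decreases along each of its steps between non-accepting states. ∎

### 4.2 Two-Move Strategies

**Definition 4.4 (Reduced-memory strategy).** A *selection* for a skeleton $\sigma$ assigns to each live state $q$ a level $a(q)$ and a *threshold* $\theta(q)\in\mathbb N$ with $\theta(q)\ge a(q)$. It induces a strategy $\underline\rho$ with memory in $\mathbb N$. In state $q$ with memory $s\ge\mathsf{ext}(q)$, put
$$n=\begin{cases}a(q)&\text{if }s\ge\theta(q)\quad\text{(acceptor move)},\\ \mathsf{ext}(q)&\text{if }s<\theta(q)\quad\text{(base move)}.\end{cases}$$
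The strategy takes the transition of the $\sigma$-step $(q,n)\to(q',n')$ and sets the memory to $n'+(s-n)$.

The new memory is at least $n'\ge\mathsf{ext}(q')$, so play can always continue. The strategy of [7, Definition 4.14] is the one induced by the *top selection*, in which $a(q)=\theta(q)$ is the highest level of $q$.

We ask that acceptor moves make progress, and that they stay enabled until an accepting state is reached.

**Definition 4.5.** A selection is *attracting* if there is a map $d$ from live states to $\mathbb N$ such that every $\sigma$-step $(q,a(q))\to(q',n')$ with $q,q'\in Q_1$ satisfies
$$d(q')<d(q)\qquad\text{and}\qquad n'+\theta(q)-a(q)\ge\theta(q').\tag{3}$$

*Example 4.6.* The computed skeleton of Example 3.4 contains the path
$$(y,1)\to(y_1,0)\to(y,2)\to(y_2,0)\to(y,4)\to(y_2,2)\to(y,6)\to(x,1).$$
The top selection has $\theta(y)=6$. From $(y,1)$, the strategy $\underline\rho$ goes round the loop through $y_1$ five times, raising its surplus over the extent by one each time. It then moves to $x$.

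**Theorem 4.7.** *Let $\sigma$ be a winning skeleton for a word automaton with ordinary addition, and let $\underline\rho$ be induced by an attracting selection. From every live state $q$, the run produced by $\underline\rho$ with initial memory $\mathsf{ext}(q)$ is optimal.*

*Proof.* Let $(q_i,s_i)$ be the successive states and memory values. Each move is a $\sigma$-step shifted upwards, hence a step. By (2), the run has value at most $\mathsf{ext}(q)$. By Proposition 3.5, it remains to show that the run is accepting. Suppose instead that $q_i\in Q_1$ for all $i\ge i_0$.

If $s_i\ge\theta(q_i)$ for some $i\ge i_0$, then (3) gives $s_{i+1}\ge\theta(q_{i+1})$ and $d(q_{i+1})<d(q_i)$. The same then applies at $i+1$, and so on, making $d$ decrease forever. Hence $s_i<\theta(q_i)$ for all $i\ge i_0$.

So each move from $i_0$ on is a base move, using a $\sigma$-step $(q_i,\mathsf{ext}(q_i))\to(q_{i+1},n_{i+1})$. The surplus $\delta_i=s_i-\mathsf{ext}(q_i)$ then satisfies
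$$\delta_{i+1}-\delta_i=n_{i+1}-\mathsf{ext}(q_{i+1})\ge0\qquad\text{and}\qquad\delta_i<\max\theta.$$
It is therefore eventually constant, and from then on $n_{i+1}=\mathsf{ext}(q_{i+1})$. Thus the configurations $(q_i,\mathsf{ext}(q_i))$ eventually form an infinite path of $\sigma$-steps that avoids $Q_2$. This contradicts the assumption that $\sigma$ is winning. ∎

The theorem applies to every winning skeleton, and it applies to the strategy synthesised in [7] without modification.

**Proposition 4.8.** *For word automata with ordinary addition:*

1. *every winning skeleton has an attracting selection;*
2. *the top selection of the computed skeleton is attracting.*

*Proof.* 1. Let $\ell(q,n)$ be the supremum, over $\sigma$-paths from $(q,n)$, of the number of steps taken to reach $Q_2$. It is finite when $n=\mathsf{ext}(q)$. Indeed, a path that avoids $Q_2$ for $|D|$ steps repeats a configuration, and so yields an infinite path avoiding $Q_2$.

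Let $a(q)$ be a level minimising $\ell(q,\cdot)$, and let $d(q)$ be the minimum. Put $\theta(q)=M(d(q)+1)$, where $M$ bounds all levels. For a step as in Definition 4.5,
$$d(q')\le\ell(q',n')<d(q)\qquad\text{and}\qquad n'+\theta(q)-a(q)\ge M\,d(q)\ge\theta(q').$$

2. Let $d(q)$ be the least $k$ with $e_k(q)$ finite, so that $a(q)=\theta(q)=e_{d(q)}(q)$. A step as in Definition 4.5 has $n'=e_{d(q)-1}(q')<\infty$, so $d(q')\le d(q)-1$. The transition from $q$ to $q'$ makes $e_{d(q')+1}(q)$ finite, so $d(q)\le d(q')+1$. Hence $d(q')=d(q)-1$ and $n'=\theta(q')$, which gives (3). ∎

This completes the proof for automata.

### 4.3 Other Selections, Bounded Resources and Trees

We now compare the result with the statement in [7]. First, the top selection can fail on an arbitrary winning skeleton.

*Example 4.9.* Take states $p,q,x$, each with offset $1$, of which only $x$ is accepting. Include all nine transitions, with weight $0$. All extents are $0$. Consider the skeleton
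$$\begin{aligned}&(p,2)\to(q,0)\to(q,1)\to(x,0),\\&(q,2)\to(p,0)\to(p,1)\to(x,0),\qquad (x,0)\to(x,0).\end{aligned}$$
It wins from every configuration and has no redundancy. The top selection discards the moves at level $1$, which are the only moves from $p$ or $q$ to $x$. So the run of $\underline\rho$ from $(p,0)$ is not accepting. This refutes [7, Theorem 4.16] as printed, for every bound $B\ge2$. Since automata are special games, it also refutes [7, Theorem 6.5].

Next, let $m+_Bn$ equal $m+n$ if this is at most $B$, and $\infty$ otherwise. Using $+_B$ in Definitions 3.2 and 3.3 gives the values $\mathsf{val}_B$ and extents $\mathsf{ext}_B$ of the bounded semiring. The proof of Proposition 3.5 uses only monotonicity of addition, so it holds for these too.

**Proposition 4.10.** *Fix an automaton, a skeleton and a selection as in Theorem 4.7. For all sufficiently large $B$, replacing $+$ by $+_B$ changes neither the extents, nor the computed skeleton, nor the values of the runs in that theorem.*

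*Proof.* Consider one of these finitely many runs $z$, starting in $q$. Either some pair $(q_i,s_i)$ repeats, or $s_i\to\infty$ and eventually only acceptor moves are used. In both cases $z$ is ultimately periodic. It thus has finitely many suffixes, each of finite value.

For large $B$, no sum in the least solution of (1) is truncated, and so $\mathsf{val}_B(z)\le\mathsf{val}(z)$. Monotonicity of fixpoints gives $\mathsf{ext}\le\mathsf{ext}_B$ on all states. For live $q$ we obtain
$$\mathsf{ext}(q)\le\mathsf{ext}_B(q)\le\mathsf{val}_B(z)\le\mathsf{val}(z)=\mathsf{ext}(q).$$
Finally, Definition 4.2 involves only finitely many sums, so it too is unaffected for large $B$. ∎

For arbitrary bounds, and for trees, no selection rule can help. In a tree automaton of [7], a transition may have several successors. Their values are added in (1) and in $\Phi$, and a run is accepting if all its branches are.

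**Proposition 4.11.** *For every $k\ge2$ there are (a) a word automaton with addition truncated at $B=k$, and (b) a tree automaton with ordinary addition, each with a state $q$ from which optimal runs exist and all of them use $k+1$ different transitions out of $q$.*

*Proof.* Both automata have states $q,y_0,\dots,y_k$. Only $y_k$ is accepting, and its only transition is a loop of weight $0$. The offsets of $q$ and $y_k$ are $0$. For $0\le i\le k$, *move $i$* is the transition $q\xrightarrow{i}y_i$. For $i<k$:

- in (a), $y_i$ has offset $k$ and one transition, to $q$, of weight $k-i-1$;
- in (b), $y_i$ has offset $2i+2$ and one transition, to the pair $(q,q)$, of weight $0$.

In both cases, if $q$ has extent at most $i+1$, then $y_i$ has extent $0$, so $q$ has extent at most $i$. Move $k$ bounds the extent of $q$ by $k$, so this extent is $0$. The run using moves $0,1,\dots,k$ in order on every branch has value $i$ where it uses move $i$. It is therefore optimal.

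Now take any optimal run from $q$. Wherever it uses move $i$, the value is at least $i$.

(a) The first move is move $0$. After move $i<k$, the next value $v$ at $q$ satisfies $k-i-1+v\le k$, so the next move has index at most $i+1$. Since move $k$ occurs, all moves occur.

(b) Suppose move $j$ is never used. At a $q$-node of value $v\le j$, the move used has index $i<j$. The values at the next two $q$-nodes satisfy
$$v'+v''\le v-i+(2i+2)\le 2j+1,$$
so one of them is again at most $j$. Starting at the root, we obtain an infinite branch that uses only moves of index below $j$. This branch never reaches $y_k$, a contradiction. ∎

Part (b) concerns the runs themselves. Dividing resources into rational shares, as proposed in [7], therefore does not avoid it.

## 5 Büchi Games with Offsetting

We return to words and ordinary addition.

**Definition 5.1.** A *game* is an automaton whose states are each owned by $\exists$ or $\forall$, with at least one transition from each $\forall$-state. Its extent is given by Definition 3.3, with $\max$ in place of $\min$ at $\forall$-states.

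Play takes place on configurations. At $(q,n)$, the owner of $q$ picks a transition to some $q'$, and $\exists$ picks $n'$ so that $(q,n)\to(q',n')$ is a step along it. She loses if this is impossible. She wins an infinite play if it visits $Q_2$ infinitely often.

*Remark 5.2.* In the games of [7], $\forall$ picks a set $Y$ of transitions from those offered at $q$, and $\exists$ picks a transition in $Y$. To obtain Definition 5.1, give $q$ to $\forall$ and make each $Y$ a non-accepting $\exists$-state of offset $0$, reached with weight $0$. A state offering no sets is treated as terminating. Eliminating the variables for the states $Y$ returns the equations of [7], so the extents agree.

## 6 Optimal Strategies in Games

A skeleton for a game is as in Definition 4.1, except that a configuration of a $\forall$-state has one $\sigma$-step *for each transition*. At such a state, $\underline\rho$ updates its memory using the $\sigma$-step for the transition that $\forall$ picks. The definitions of winning skeletons and attracting selections are unchanged.

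**Theorem 6.1.** *In a game as in Definition 5.1:*

1. *a winning skeleton exists, and every winning skeleton has an attracting selection;*
2. *for every winning skeleton and attracting selection, $\underline\rho$ wins from $(q,\mathsf{ext}(q))$ for every live $q$;*
3. *no strategy of $\exists$ wins from $(q,n)$ with $n<\mathsf{ext}(q)$.*

*Proof.* 1. In Definition 4.2, use all transitions at $\forall$-states. Each gives a step, since $\Phi$ takes a maximum there. Stages still decrease, so the skeleton is winning. The proof of Proposition 4.8(1) allows several $\sigma$-steps from a configuration, and applies unchanged.

2. Every move of $\underline\rho$ is a shifted $\sigma$-step, so $\exists$ is never stuck. The acceptance argument in Theorem 4.7 examines one play and does not depend on who picked its transitions. It therefore applies to every play of $\underline\rho$.

3. Let $c(q)$ be the least $n$ such that $\exists$ wins from $(q,n)$. The first move of a winning strategy shows that $\Phi(c)\le c$. Put $v=c|_{Q_2}$. As in Proposition 3.5, it suffices to prove $\widehat v\le c$.

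Suppose $c(q)<\widehat v(q)$, and let $\exists$ follow a winning strategy from $(q,c(q))$. Every configuration $(p,n)$ reached has $n\ge c(p)$. If also $n<\widehat v(p)$, then $p\in Q_1$, and so $n<\Phi(\widehat v)(p)$. Hence $n<(w+\widehat v(p'))\ominus r(p)$ holds for every transition $p\xrightarrow{w}p'$ if $\exists$ owns $p$, and for some transition, which $\forall$ picks, otherwise. The next configuration $(p',n')$ then has $n'<\widehat v(p')$. So $\forall$ keeps the play in $Q_1$, a contradiction. ∎

The construction of a selection and the proof of part 2 use $\mathsf{ext}(q)$ only as the lowest level of $q$. They therefore also cover skeletons that omit some pairs $(q,\mathsf{ext}(q))$, for instance at the states $Y$ of Remark 5.2. One reads "lowest level" for "extent" throughout, and considers only states that have a level.

Proposition 4.8(2) does not extend to games, so the corrected selection is needed there even for the computed skeleton.

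*Example 6.2.* Take a chain $x_4\to x_3\to x_2\to x_1\to x_0\to x_0$ together with
$$o\to q,\quad q\xrightarrow{2}x_0,\quad q\xrightarrow{1}x_1,\quad q\to p,\quad p\to t,\quad p\to x_4,\quad t\to q,\quad t\to x_2.$$
Unmarked weights are $0$, only $x_0$ is accepting, only $t$ belongs to $\forall$, and the only nonzero offset is $r(o)=1$. All extents are $0$.

The top selection of the computed skeleton has $\theta(q)=2$ and $\theta(o)=\theta(p)=\theta(t)=1$. The skeleton contains the steps $(o,0)\to(q,1)$, $(q,0)\to(p,0)$ and $(p,1)\to(t,1)\to(q,1)$. So $\underline\rho$ admits the losing play
$$(o,0)\to(q,1)\to(p,1)\to(t,1)\to(q,1)\to\cdots.$$

## 7 Conclusions and Future Work

For finite Büchi automata and games over words with uncapped resources, every winning skeleton can be reduced to two moves per state without losing optimality. The proof rests on the fact that a bounded, non-decreasing surplus is eventually constant. On word automata it also verifies the strategy synthesised in [7], with ordinary addition or a sufficiently large bound. For arbitrary bounds and for trees, the number of moves needed in a state can grow linearly with the number of states. It would be interesting to find natural classes of tree automata for which two moves still suffice.
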